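\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Corr}{\mathrm{Corr}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A short proof of the low-degree lower bound\\ for clustering in moderate dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ points drawn from a mixture of isotropic Gaussians in $\mathbb{R}^d$ whose means are $K$ random orthogonal vectors of norm $\Delta$ and their opposites. Carpentier and Verzelen proved that polynomials of logarithmic degree cannot cluster these points when $\Delta^2$ is below $Kn^{-1/4}\wedge\sqrt K$ by a polylogarithmic factor. Their proof constructs an almost orthonormal basis of polynomials indexed by multigraphs. We give a short, self-contained proof of their theorem in full, with explicit constants and without graphs, cumulants or Gram matrices. It bounds the expected partial derivatives of the optimal estimator by a single induction. The base case is Bessel's inequality, and the inductive step is an infinitesimal rotation.
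\end{abstract}

\section{Introduction}

Clustering a Gaussian mixture with many groups is a standard example of a problem in which efficient procedures seem to need much more signal than exhaustive search.

\paragraph{Set-up.} The data are $n$ independent Gaussian vectors $Y_1,\ldots,Y_n$ in $\mathbb{R}^d$ with identity covariance, stacked as the rows of a matrix $Y$. They fall into groups of comparable sizes, whose number is of order $K$, and the points of a group share their mean. One asks how large the separation $\Delta_*$ between the means has to be for an efficient procedure to find the groups better than by chance.

\subsection{State of the art}

The rates in this subsection are stated up to polylogarithmic factors.

\paragraph{Minimax conditions.} With unlimited computation, the threshold for $\Delta_*^2$ is $1\vee\sqrt{dK/n}$, see~\cite{RV17,EGV24}.

\paragraph{High-dimensional regime ($n\leq dK$).} Even, Giraud and Verzelen~\cite{EGV24,EGV25} showed that low-degree polynomials fail when $\Delta_*^2$ is below $\sqrt d\wedge\sqrt{dK^2/n}$. For $n\leq dK$, spectral and distance-based methods match this bound.

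\paragraph{Moderate-dimensional regime ($n\geq dK$).} For $d\geq K$, Carpentier and Verzelen~\cite[Theorem 1]{CV26a} found a second barrier, located at
\begin{equation}\label{eq:rate}
\frac{K}{n^{1/4}}\wedge\sqrt K\enspace .
\end{equation}
Their prior has orthogonal and opposite means, so that the covariance of an observation is a multiple of the identity when $d=K$. In that case they also construct an estimator that matches~\eqref{eq:rate}. Their later papers~\cite{CV26b,CV26c} study other priors, with more groups than dimensions. When $K$ is of order $d$ and the separation is polylogarithmic, those priors give hardness for $n$ up to $K^{7/2}$, against $K^4$ for~\eqref{eq:rate}. To our knowledge, the only available proof of the barrier~\eqref{eq:rate} is the original one.

\subsection{The problem and our contribution}

\paragraph{The problem.} The proof in~\cite{CV26a} expands an estimator over Hermite polynomials indexed by multigraphs. These are corrected at the nodes of degree $2$ and centered on each connected component. Most of the work is to show that the resulting family is almost orthonormal, which requires a detailed study of the ways in which two multigraphs can be glued along nodes and half-edges. The theorem, however, only concerns the norm of one polynomial, namely the best estimator. One may therefore look for an argument that treats this polynomial directly.

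\paragraph{Main contribution.} We give such an argument. The best estimator $f$ is rotation invariant, so the means can be placed on the coordinate axes. We then bound the numbers $\E[\partial^\alpha f(Y)]$ in two steps.
\begin{enumerate}
\item If the derivative $\partial^\alpha$ is spread over many columns of $Y$, it has many symmetric copies. Bessel's inequality forces its expectation to be small.
\item Otherwise, an infinitesimal rotation expresses this expectation through derivatives that are spread over more columns.
\end{enumerate}
The induction closes under the two conditions that appear in~\eqref{eq:rate}. This proves \cite[Theorem 1]{CV26a} for every $d\geq K$, and shows that its two unspecified constants can be taken equal to $3$ and $1$.

\subsection{Low-degree polynomial framework}

Let $x$ be a real random variable that we wish to estimate from $Y$. Schramm and Wein~\cite{SW22} measure the performance of polynomials of degree at most $N$ by
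\[
\Corr_{\leq N}:=\sup_{g\neq 0,\ \deg(g)\leq N}\frac{\E[x\,g(Y)]}{\sqrt{\E[g(Y)^2]}}\enspace .
\]
This is the $L^2$ norm of the orthogonal projection of $x$ on these polynomials. Their smallest mean squared error is thus $\E[x^2]-\Corr^2_{\leq N}$. Constants achieve the correlation $|\E[x]|$. When polynomials of degree $\log(n)$ do essentially no better, the problem is commonly believed to be computationally hard; see the survey~\cite{Wei25}.

\subsection{Further related literature}

\paragraph{Low-degree techniques.} The reduction to invariant estimators is standard~\cite{MW25,KMW24}, and it is also the first step of~\cite{CV26a}. The prior, and the insight that its isotropic covariance removes the spectral threshold, are due to~\cite{CV26a}. Bounding $\E[f(Y)^2]$ from below through Hermite polynomials of the noise is the idea of~\cite{SW22}; Sohn and Wein~\cite{SW25} phrase and extend it as Bessel's inequality. Those two works go on to bound cumulants or to construct a dual certificate, while \cite{CGGV25,CV26a,CV26b,CV26c} control a matrix indexed by graphs. Our induction replaces this stage. The reduction from recovery to detection in~\cite{Li26} is another route to hardness, but it is conditional on a conjecture.

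\paragraph{Matrix integrals.} Our inductive step borrows from integration over compact groups. Aubert and Lam~\cite{AL03} obtain relations between Haar moments by rotating an index towards an unused one. Identity~\eqref{eq:rotation} below has the form of a Schwinger--Dyson equation. Treating such equations perturbatively, with weighted $\ell_1$ norms on polynomials, is familiar from matrix models at small coupling~\cite{CGM09,GN15}. We are not aware of an earlier use of these ideas to bound a low-degree correlation. No result from the papers cited in this introduction is needed in our proofs.

\subsection{Organization of the manuscript}

Section~\ref{sec:main} contains the model and the theorem. Section~\ref{sec:overview} states the intermediate results, and Section~\ref{sec:discussion} discusses an extension. The theorem is proved in Section~\ref{sec:proof:thm} and the induction is carried out in Section~\ref{sec:proof:prop}. The appendix contains the proofs of three elementary lemmas and of the extension.

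\section{Model and main results}\label{sec:main}

\paragraph{Gaussian mixture model with orthogonal means.} We use the model of~\cite{CV26a}. Let $n\geq 2$, $d\geq K$ and $\Delta>0$. The means $\mu_1,\ldots,\mu_K\in\mathbb{R}^d$ are orthogonal vectors of norm $\Delta$, and their joint law is invariant under the orthogonal group. The rows of $Y\in\mathbb{R}^{n\times d}$ are
\begin{equation}\label{eq:model}
Y_i=X_i+Z_i\ ,\qquad X_i=b_i\,\mu_{k^*(i)}\ ,\qquad i=1,\ldots,n\enspace .
\end{equation}
Here the labels $k^*(i)$ are uniform on $[K]$, the signs $b_i$ are uniform on $\{-1,1\}$, and $Z_i\sim\mathcal N(0,I_d)$. These variables are mutually independent, and independent of the means.

\paragraph{Low-degree lower bound.} The target is $x:=\mathbf 1\{k^*(1)=k^*(2)\}$. As $\E[x]=1/K$, an estimator that ignores the data has squared correlation $1/K^2$.

\begin{theorem}[Low-degree lower bound]\label{thm:main}
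Let $d\geq K$ and let $N$ be a positive integer. Assume that
\begin{equation}\label{eq:condition}
K\geq N^3\qquad\text{and}\qquad \frac{n^{1/4}\Delta^2}{K}\vee\frac{\Delta^2}{\sqrt K}\leq\frac{1}{2N^{5/2}}\enspace .
\end{equation}
Then
\[
\Corr^2_{\leq N}\leq\frac1{K^2}\left(1+256\,\frac{N^5\Delta^4}{K}\right)\enspace .
\]
\end{theorem}

Taking $N=2D$ gives Theorem 1 of~\cite{CV26a}, with $c_0=3$ and $c_0'=1$ in the notation of that paper.

\begin{corollary}\label{cor:CV}
Let $d\geq K$, let $D$ be a positive integer and let $c\geq 3$. If
\[
\frac{n^{1/4}\Delta^2}{K}\vee\frac{\Delta^2}{\sqrt K}\vee\frac1{K^{1/4}}\leq\left(\frac1{4D}\right)^c\ ,
\qquad\text{then}\qquad
\Corr^2_{\leq 2D}\leq\frac1{K^2}\left(1+24\left(\frac8D\right)^{c/16}\right)\enspace .
\]
\end{corollary}

\section{Proof overview for the lower bound}\label{sec:overview}

\subsection{Invariance properties}

Let $f$ be the polynomial of degree at most $N$ such that $1/K+f(Y)$ is the orthogonal projection of $x$ on the polynomials of degree at most $N$ in $Y$. Set $\sigma:=\E[f(Y)^2]^{1/2}$. Since $\E[x]=1/K$, we have
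\begin{equation}\label{eq:projection}
\E[f(Y)]=0\ ,\qquad \E[xf(Y)]=\sigma^2\ ,\qquad \Corr^2_{\leq N}=\frac1{K^2}+\sigma^2\enspace .
\end{equation}
Our task is to bound $\sigma$. Write $e_1,\ldots,e_d$ for the canonical basis of $\mathbb{R}^d$.

\begin{lemma}\label{lem:invariance}
The polynomial $f$ is invariant under permutations of the rows $3,\ldots,n$, and $f(yO)=f(y)$ for every orthogonal $d\times d$ matrix $O$. The law of $(x,f(Y))$ is unchanged if the random means are replaced by $\mu_k=\Delta e_k$, $k\in[K]$.
\end{lemma}

\textbf{From now on, we keep this polynomial $f$ and we fix $\mu_k=\Delta e_k$.} The identities~\eqref{eq:projection} remain true, with $\Corr_{\leq N}$ still referring to the original model. The rows of $X$ are now independent, and $X$ vanishes outside its first $K$ columns.

\subsection{Power series formalism}

Let $t=(t_{ik})_{i\in[n],k\in[K]}$ be a matrix of indeterminates. For $\alpha\in\mathbb{N}^{n\times K}$, we use the notation $t^\alpha=\prod t_{ik}^{\alpha_{ik}}$, $|\alpha|=\sum\alpha_{ik}$ and $\alpha!=\prod\alpha_{ik}!$. Given a formal power series $p$ in $t$, let $p(\partial)$ be the operator obtained by substituting $\partial/\partial y_{ik}$ for $t_{ik}$. We study the linear form
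\[
L(p):=\E\big[(p(\partial)f)(Y)\big]\ ,\qquad\text{so that}\qquad L(t^\alpha)=\E[\partial^\alpha f(Y)]\enspace .
\]
It vanishes on all monomials of degree larger than $N$, so no question of convergence arises. The moment generating function of the row $X_i$ is the series
\[
m_i:=\frac1K\sum_{k=1}^K\cosh(\Delta t_{ik})\enspace ,
\]
which is invertible because its constant term is $1$. The next lemma translates the target $x$ and the rotation invariance of $f$ into statements about $L$.

\begin{lemma}\label{lem:identities}
(i) We have
\begin{equation}\label{eq:target}
\E[xf(Y)]=\frac{L(Q)}{K}\ ,\qquad\text{where}\qquad Q:=\frac{1}{K}\sum_{k=1}^K\frac{\cosh(\Delta t_{1k})\cosh(\Delta t_{2k})}{m_1m_2}\enspace .
\end{equation}
(ii) Fix two distinct columns $k,l\in[K]$, and define
\[
R:=\sum_{i=1}^n\Big(t_{ik}\frac{\partial}{\partial t_{il}}-t_{il}\frac{\partial}{\partial t_{ik}}\Big)\ ,\qquad
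h_i:=\frac{Rm_i}{m_i}=\frac{\Delta t_{ik}\sinh(\Delta t_{il})-\Delta t_{il}\sinh(\Delta t_{ik})}{Km_i}\enspace .
\]
Then, for every power series $p$,
\begin{equation}\label{eq:rotation}
L(Rp)=-\sum_{i=1}^nL(p\,h_i)\enspace .
\end{equation}
\end{lemma}

\subsection{Control of the expected derivatives}

We say that a monomial \emph{uses} a row or a column of $t$ if it contains a variable from that row or column. Let $q(\alpha)$ be the number of columns used by $t^\alpha$, and let $r(\alpha)$ be the number of rows among $3,\ldots,n$ that it uses. Put $\nu:=(n-2)\vee1$. Bessel's inequality and permutation symmetry give a first bound.

\begin{lemma}\label{lem:bessel}
For $|\alpha|\leq N$, we have
\[
L(t^\alpha)^2\leq\sigma^2\,N^{|\alpha|}\,\nu^{-r(\alpha)}\left(\frac NK\right)^{q(\alpha)}\enspace .
\]
\end{lemma}

Up to powers of $N$, this bounds $|L(t^\alpha)|$ by $\sigma K^{-|\alpha|/4}\nu^{-r(\alpha)/2}$ whenever $q(\alpha)\geq|\alpha|/2$. Our key estimate is that such a bound holds for all monomials, including those that lie in a single column.

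\begin{proposition}\label{prop:key}
Assume~\eqref{eq:condition} and set $\rho:=(N^5/K)^{1/4}$. Then, for every $\alpha$,
\begin{equation}\label{eq:key}
|L(t^\alpha)|\leq\sigma\,w(\alpha)\ ,\qquad\text{where}\qquad w(\alpha):=\rho^{|\alpha|}\,\nu^{-r(\alpha)/2}\,N^{-q(\alpha)}\enspace .
\end{equation}
\end{proposition}

\paragraph{Proof idea.} If $q(\alpha)<|\alpha|/2$, some column carries at least three factors of $t^\alpha$. Identity~\eqref{eq:rotation} lets us move two of them to an unused column, at the price of error terms involving the $h_i$. The quadratic terms cancel in the numerator of $h_i$, so $h_i$ starts in degree $4$, with coefficients of order $\Delta^4/K$. By induction, four more degrees bring a factor $K^{-1}$ and one more row brings a factor $n^{-1/2}$. Up to powers of $N$, the relative error summed over the $n$ rows is therefore
\[
n\cdot\frac{\Delta^4}{K}\cdot\frac1K\cdot\frac1{\sqrt n}=\left(\frac{n^{1/4}\Delta^2}{K}\right)^2\enspace ,
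\]
which is the origin of the rate $K/n^{1/4}$. Theorem~\ref{thm:main} then follows by applying~\eqref{eq:key} to each monomial of $Q-1$.

\section{Discussions}\label{sec:discussion}

\paragraph{Extension to the spectral threshold.} When $d>K$, one can also rotate towards the $d-K$ columns that contain no signal. The series $h_i$ then starts in degree $2$, and the same induction gives the following bound. It plays no role in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:spectral}
In the model~\eqref{eq:model}, let $N$ be a positive integer such that
\[
d-K\geq N^3\qquad\text{and}\qquad\frac{N^{5/2}\Delta^2}{\sqrt{d-K}}\leq\frac12\wedge\frac{K}{3(N+2+\sqrt n)}\enspace .
\]
Then $\Corr^2_{\leq N}\leq K^{-2}\big(1+256N^5\Delta^4/(d-K)\big)$.
\end{proposition}

For $d\geq 2K$, this is the rate $\sqrt d\wedge\sqrt{dK^2/n}$ that~\cite{EGV25} obtained for Gaussian means. Both barriers therefore hold for one prior and come from one argument.

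\paragraph{Comparison with the almost orthonormal basis.} The longer analysis of~\cite{CV26a} yields more than the lower bound. It describes the geometry of the invariant polynomials (their Theorem 3), and it suggests the estimator behind their upper bound (their Theorem 2). We neither use nor reprove these two results. We have also not tried to optimize the powers of $N$.

\section{Proof of the low-degree lower bound -- Theorem~\ref{thm:main}}\label{sec:proof:thm}

\subsection{A norm on power series}\label{sec:norm}

For $p=\sum_\alpha p_\alpha t^\alpha$, define $\|p\|:=\sum_\alpha|p_\alpha|\rho^{|\alpha|}$. This norm satisfies $\|pp'\|\leq\|p\|\,\|p'\|$. Set $s:=\Delta\rho$, so that $s^4=N^5\Delta^4/K$. The second part of Condition~\eqref{eq:condition} reads
\begin{equation}\label{eq:s}
s^2\leq\frac12\qquad\text{and}\qquad\frac{\sqrt n\,s^4}{K}\leq\frac14\enspace .
\end{equation}
As $s\leq1$, we have $\cosh(s)-1\leq s^2$ and $\sinh(s)-s\leq s^3/4$. Hence $\|m_i-1\|\leq s^2$, and the geometric series gives $\|1/m_i\|\leq(1-s^2)^{-1}\leq2$. The constant term of $Q$ is $1$, so
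\begin{equation}\label{eq:normQ}
\|Q-1\|=\|Q\|-1\leq\left(\frac{1+s^2}{1-s^2}\right)^2-1=\frac{4s^2}{(1-s^2)^2}\leq16s^2\enspace .
\end{equation}
The numerator of $h_i$ is unchanged if the function $\sinh(z)$ is replaced by $\sinh(z)-z$ in both of its terms. Therefore
\begin{equation}\label{eq:normh}
\|h_i\|\leq\frac{2s\,(\sinh(s)-s)}{K}\,\|1/m_i\|\leq\frac{s^4}{K}\enspace .
\end{equation}

\subsection{Conclusion}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $w(\alpha)\leq\rho^{|\alpha|}$, Proposition~\ref{prop:key} implies that $|L(p)|\leq\sigma\|p\|$ for every $p$. Moreover, $L(1)=\E[f(Y)]=0$. By~\eqref{eq:projection}, \eqref{eq:target} and~\eqref{eq:normQ},
\[
\sigma^2=\E[xf(Y)]=\frac{L(Q-1)}{K}\leq\frac{16s^2\sigma}{K}\enspace .
\]
Thus $\sigma^2\leq256s^4/K^2$, and the theorem follows from the last identity in~\eqref{eq:projection}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CV}]
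Take $N=2D$. We have $K\geq(4D)^{4c}\geq N^3$ and $(4D)^{-c}\leq(2N)^{-3}\leq1/(2N^{5/2})$, so that~\eqref{eq:condition} holds. Since $5-2c\leq-c/3$ for $c\geq3$, we get
\[
256\,\frac{N^5\Delta^4}{K}\leq8\,(4D)^{5-2c}\leq8\,(4D)^{-c/3}\leq24\left(\frac8D\right)^{c/16}\enspace .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{sec:proof:prop}

We call $w(\alpha)$ the \emph{weight} of $t^\alpha$. We argue by downward induction on $q(\alpha)\in\{0,\ldots,K\}$. Fix $\alpha$, and assume that~\eqref{eq:key} holds for all monomials, of any degree, that use more than $q(\alpha)$ columns. We may suppose that $|\alpha|\leq N$, as otherwise $L(t^\alpha)=0$.

\paragraph{Case 1: $q(\alpha)\geq|\alpha|/2$.} Since $N^3\leq K$, we have
\[
N^{|\alpha|}\left(\frac NK\right)^{q(\alpha)}=N^{|\alpha|}\left(\frac{N^3}K\right)^{q(\alpha)}N^{-2q(\alpha)}\leq N^{|\alpha|}\left(\frac{N^3}K\right)^{|\alpha|/2}N^{-2q(\alpha)}=\rho^{2|\alpha|}N^{-2q(\alpha)}\enspace ,
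\]
and~\eqref{eq:key} follows from Lemma~\ref{lem:bessel}.

\paragraph{Case 2: $q(\alpha)<|\alpha|/2$.} Some column $k$ satisfies $\sum_i\alpha_{ik}\geq3$. Some column $l$ is not used by $t^\alpha$, because $q(\alpha)<N\leq K$. Write $t^\alpha=t_{jk}\,u$ for a row $j$ and a monomial $u$. As $u$ does not use column $l$, we have
\[
R(t_{jl}\,u)=t^\alpha-P\ ,\qquad\text{where}\qquad P:=\sum_{i=1}^nt_{jl}\,t_{il}\,\frac{\partial u}{\partial t_{ik}}\enspace .
\]
Applying~\eqref{eq:rotation} to $p=t_{jl}\,u$ gives
\begin{equation}\label{eq:recursion}
L(t^\alpha)=L(P)-\sum_{i=1}^nL(t_{jl}\,u\,h_i)\enspace .
\end{equation}
At most two factors have been removed from column $k$. Hence every monomial on the right-hand side uses all the columns of $t^\alpha$ as well as column $l$, and the induction hypothesis applies to it.

The polynomial $P$ is a sum of at most $\deg(u)\leq N-1$ monomials, counted with repetition. Each of them has the same degree and the same rows as $t^\alpha$, and one more column. Its weight is thus $w(\alpha)/N$, and
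\begin{equation}\label{eq:first}
|L(P)|\leq\frac{N-1}{N}\,\sigma\,w(\alpha)\enspace .
\end{equation}

The monomial $t_{jl}\,u$ also has the same rows as $t^\alpha$ and has weight $w(\alpha)/N$. Multiplying it by a monomial $t^\gamma$ of $h_i$ multiplies its weight by at most $\rho^{|\gamma|}$, so that
\[
|L(t_{jl}\,u\,h_i)|\leq\frac{\sigma\,w(\alpha)}{N}\,\|h_i\|\enspace .
\]
Every monomial of $h_i$ uses row $i$. So, if $i\geq3$ and $t^\alpha$ does not use row $i$, this bound improves by a factor $\nu^{-1/2}$. There are at most $\nu$ such rows and at most $N+2$ other rows. Using~\eqref{eq:normh}, and then~\eqref{eq:s} together with $N+2\leq3K$, we obtain
\begin{equation}\label{eq:second}
\sum_{i=1}^n|L(t_{jl}\,u\,h_i)|\leq\frac{\sigma\,w(\alpha)}{N}\,\big(N+2+\sqrt\nu\big)\,\frac{s^4}{K}\leq\frac{\sigma\,w(\alpha)}{N}\left(\frac34+\frac14\right)=\frac{\sigma\,w(\alpha)}{N}\enspace .
\end{equation}
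Inserting~\eqref{eq:first} and~\eqref{eq:second} into~\eqref{eq:recursion} yields $|L(t^\alpha)|\leq\sigma\,w(\alpha)$. \qed

\appendix

\section{Proofs of the lemmas from Section~\ref{sec:overview}}

\subsection{Proof of Lemma~\ref{lem:invariance}}

Since $Y$ has a density, distinct polynomials define distinct elements of $L^2$, so $f$ is uniquely determined by the law of $(x,Y)$. In the model~\eqref{eq:model}, this law is preserved by permutations of the rows $3,\ldots,n$ and by the maps $Y\mapsto YO$. These maps also preserve degrees, hence they leave $f$ unchanged. Now condition on the means and choose $O$ such that $O^T\mu_k=\Delta e_k$ for all $k$. Then $(x,YO)$ follows the model with means $\Delta e_k$, and $f(YO)=f(Y)$. \qed

\subsection{Proof of Lemma~\ref{lem:identities}}

Define $L_0(p):=\E[(p(\partial)f)(Z)]$ and $\langle X,t\rangle:=\sum_{i\leq n,\,k\leq K}X_{ik}t_{ik}$. Let $M:=\E[e^{\langle X,t\rangle}]=\prod_im_i$. For a polynomial $g$, Taylor's formula reads $g(X+Z)=(e^{\langle X,\partial\rangle}g)(Z)$. As $(x,X)$ is independent of $Z$, it follows that
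\[
L(p)=L_0(pM)\qquad\text{and}\qquad\E[xf(Y)]=L_0\big(\E[xe^{\langle X,t\rangle}]\big)\enspace .
\]

(i) Summing over the common label of the first two rows, we find
\[
\E[xe^{\langle X,t\rangle}]=\frac1{K^2}\sum_{k=1}^K\cosh(\Delta t_{1k})\cosh(\Delta t_{2k})\prod_{i\geq3}m_i=\frac{QM}{K}\enspace ,
\]
which proves~\eqref{eq:target}.

(ii) Let $O$ be a rotation in the coordinate plane $(k,l)$. The chain rule applied to $f(y)=f(yO)$ gives $(p(\partial)f)(y)=(p(\partial O^T)f)(yO)$. Since $ZO$ has the same law as $Z$, we deduce that $L_0(p(t))=L_0(p(tO^T))$. In other words, for any angle $\theta$, the value $L_0(p)$ is unchanged by the substitution
\[
(t_{ik},\,t_{il})\mapsto(t_{ik}\cos\theta-t_{il}\sin\theta,\ t_{il}\cos\theta+t_{ik}\sin\theta)\ ,\qquad i=1,\ldots,n\enspace .
\]
Differentiating at $\theta=0$ shows that $L_0(Rp)=0$ for every $p$. As $R$ is a derivation, we have $RM=M\sum_ih_i$. Therefore
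\[
0=L_0\big(R(pM)\big)=L_0\Big(\Big[Rp+p\sum_ih_i\Big]M\Big)=L(Rp)+\sum_iL(p\,h_i)\enspace ,
\]
which is~\eqref{eq:rotation}. \qed

\subsection{Proof of Lemma~\ref{lem:bessel}}

For $\beta\in\mathbb{N}^{n\times K}$, let $H_\beta(Z):=\prod_{i,k}H_{\beta_{ik}}(Z_{ik})$, where $H_a$ is the monic Hermite polynomial of degree $a$ for the standard Gaussian measure. The variables $H_\beta(Z)/\sqrt{\beta!}$ are orthonormal. Gaussian integration by parts, conditionally on $X$, gives $\E[f(X+Z)H_\beta(Z)]=L(t^\beta)$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_\beta\frac{L(t^\beta)^2}{\beta!}\leq\sigma^2\enspace .
\end{equation}
Permutations of the rows $3,\ldots,n$ and of the columns $1,\ldots,K$ preserve both $f$ and the law of $Y$. So all the images $\beta$ of $\alpha$ under these permutations contribute equally to~\eqref{eq:bessel}. Write $r=r(\alpha)$ and $q=q(\alpha)$, which are both at most $N$. Any $r$ rows among $3,\ldots,n$ and any $q$ columns are those used by some image. The number of distinct images is thus at least
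\[
\binom{n-2}{r}\binom Kq\geq\Big(\frac\nu N\Big)^r\Big(\frac KN\Big)^q\enspace .
\]
Finally, $\alpha$ has at least $r$ nonzero entries, and each of them satisfies $\alpha_{ik}!\leq N^{\alpha_{ik}-1}$. Hence $\alpha!\leq N^{|\alpha|-r}$, and~\eqref{eq:bessel} gives $L(t^\alpha)^2\leq\sigma^2N^{|\alpha|-r}(N/\nu)^r(N/K)^q$, as claimed. \qed

\section{Proof of Proposition~\ref{prop:spectral}}

Let $t$ now have $d$ columns, and let $q(\alpha)$ count only the used columns of index larger than $K$. Keep the series $m_i$ and $Q$. Define $w$, $\|\cdot\|$ and $s$ as before, but with $\rho:=(N^5/(d-K))^{1/4}$. The assumption on $\Delta$ then reads $s^2\leq1/2$ and $(N+2+\sqrt n)\,3s^2/K\leq1$.

The proof of Lemma~\ref{lem:identities} applies to any two distinct columns $k,l\in[d]$, with $h_i:=Rm_i/m_i$. Lemma~\ref{lem:bessel} holds with $d-K$ in place of $K$, by permuting the last $d-K$ columns. Case 1 of Section~\ref{sec:proof:prop} is therefore unchanged.

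In Case 2, the monomial $t^\alpha$ either uses a column $k\leq K$ or has at least three factors in a column $k>K$. Choose such a $k$, and an unused column $l>K$. Every monomial on the right-hand side of~\eqref{eq:recursion} uses column $l$ and all the columns counted by $q(\alpha)$, so the weights compare as before. We have $h_i=0$ if $k>K$, and $h_i=-\Delta t_{il}\sinh(\Delta t_{ik})/(Km_i)$ if $k\leq K$. In both cases, $\|h_i\|\leq2s\sinh(s)/K\leq3s^2/K$. The left-hand side of~\eqref{eq:second} is thus again at most $\sigma w(\alpha)/N$. This proves~\eqref{eq:key}, and Section~\ref{sec:conclusion} gives $\sigma^2\leq256s^4/K^2$ with $s^4=N^5\Delta^4/(d-K)$. \qed

\end{document}
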